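# MAP Estimation with Denoisers at a Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pesme, Meanti, Arbel and Julien Mairal showed that $N$ calls to an MMSE denoiser give the proximal operator of a negative log-prior to accuracy $\tilde O(1/N)$, if the prior is log-concave and its logarithm has a bounded third derivative. We obtain geometric convergence with the same denoisers and weaker assumptions. Our algorithm is parameter-free and reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ calls. Here $\kappa=1+\tau(M^2d)^{1/3}$, where $\tau$ is the proximal parameter, $d$ the dimension and $M$ the Lipschitz constant of the Hessian of the log-prior. The Hessian itself may be unbounded. The method subtracts two outputs of one denoiser so that their biases nearly cancel. We prove a matching lower bound in high dimension for deterministic methods that tolerate small score errors. For general MAP problems, we obtain an objective gap of $O(1/N^2)$.

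## 1 Introduction

Recovering an image from degraded measurements requires a model of clean images. Given a prior density $p$ and a data fidelity term $f$, the Maximum a Posteriori (MAP) estimate solves

$$\min_{x\in\mathbb R^d} J(x):=f(x)+V(x),\qquad V:=-\ln p.\tag{MAP}$$

The basic case is $f(x)=\|x-y\|^2/(2\tau)$, whose solution is the proximal point $x^\star=\operatorname{prox}_{\tau V}(y)$.

Generative models do not give direct access to $V$. They approximate the minimum mean square error (MMSE) denoisers

$$D_t(z):=\mathbb E[X\mid X+\sqrt t\,Z=z]=z-t\nabla V_t(z),\qquad t>0.$$

Here $X\sim p$ and $Z\sim\mathcal N(0,I)$ are independent, $p_t$ is the density of $X+\sqrt tZ$, and $V_t=-\ln p_t$. The second equality is Tweedie's formula [5]. We index noise levels by their variance, and we measure cost by the number of denoiser calls.

A denoiser returns a posterior mean, whereas a proximal point is a posterior mode. Pesme et al. [15] recover the mode through the *MMSE Averaging* recursion $x_{k+1}=\frac{k+1}{k+2}D_{\tau/(k+1)}(x_k)+\frac{y}{k+2}$, started at $y$. For convex $V$ with $\sup\|\nabla^3V\|_F\le M_F$, their main theorem gives

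$$\|x_k-x^\star\|\le\frac{\ln k+7}{k+1}\Big[\|y-x^\star\|+\tau^2M_F\sqrt d\Big].\tag{1}$$

This bound does not involve the smoothness constant of $V$. They also show that the error equals $\|y-x^\star\|/(k+1)$ for Gaussian priors, so a substantially better rate requires a different algorithm.

**Our contribution: a linear rate from two noise levels.** Define

$$D_{t,s}(z):=z-s\nabla V_{t+s}(z)=\frac{t\,z+s\,D_{t+s}(z)}{t+s}.$$

This is the MMSE denoiser of the prior $p_t$ at variance $s$. We study the following update, which costs three denoiser calls:

$$T_{t,s}(w):=w+D_{t,s}\big(w-s\nabla f(w)\big)-D_{t,s}\big(w+s\nabla V_t(w)\big).\tag{Corrected Step}$$

The level $t$ determines the accuracy, and the level $s$ acts as a step size. In MMSE Averaging the step size shrinks with the noise level. Here $s$ stays bounded below as $t\to0$.

> Suppose that $V$ is convex and that its Hessian is $M$-Lipschitz in operator norm. After $N$ denoiser calls, a parameter-free accelerated version of the Corrected Step returns a point $\hat x_N$ such that (Theorem 1)
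> $$\|\hat x_N-x^\star\|\le 6\cdot2^{-N/(350\sqrt\kappa)}\Big[\|y-x^\star\|+\tau^2Md\Big],\qquad\kappa=1+\tau(M^2d)^{1/3}.$$

Theorem 1 also gives a linear rate when the Hessian is only bounded or uniformly continuous, and it gives convergence for every log-concave density. Theorem 2 is a lower bound with the same exponent $N/\sqrt\kappa$. Theorem 3 treats general data fidelity terms.

## 2 Related Works

Plug-and-Play methods [20] use a denoiser in place of a proximal operator. An MMSE denoiser is the proximal operator of a function that generally differs from $V$ [6], and fixed-noise guarantees such as [16, 22] concern that function. Laumont et al. [10] target the smoothed prior at a fixed noise level. Darbon and Langlois [4] bound the distance between posterior mean and mode for log-concave priors.

The closest work is [15], from which we take the setting and the idea of following the minimisers of smoothed objectives. Under the same hypotheses on the prior, Lagier et al. [9] extend MMSE Averaging to general inverse problems and prove asymptotic convergence of the iterates. Hurault [7] proves stationarity results for annealed schemes without convexity, at a positive terminal noise level. Vert et al. [21] design schedules that stop short of the MAP when scores are learned. To our knowledge, (1) was the best stated rate for the true proximal point that is free of the smoothness constant.

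The Corrected Step is an instance of the defect correction principle [19]. Our outer loop is the accelerated hybrid proximal extragradient method of Monteiro and Svaiter [12], with restarts, and we track errors in the manner of [18]. Acceleration through a surrogate with a similar Hessian also appears in distributed optimisation [8]. The new ingredient is that three denoiser calls satisfy the relative error criterion of [12], with a step size independent of both $t$ and the size of $\nabla^2V$.

Liu [11] uses the fact that smoothed scores of Gaussians are resolvents to speed up sampling. Resolvents also drive our lower bound. It applies the resisting oracle technique [13] to cubically regularised quadratics, which serve as hard instances for gradient methods in [1, 3].

## 3 Main Result: Linear Convergence Towards the Proximal Operator

We first show that the bias of a denoiser can be cancelled. We then make this cancellation uniform over the smoothed priors and deduce the rate. Matrix norms are operator norms.

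### 3.1 From Denoising to Approximate Proximal Steps

**Assumption 1.** The density $p$ is log-concave. We use its upper semicontinuous version.

**Assumption 2.** The function $V$ is finite and $C^2$, and there are $B,M\ge0$ such that

$$\|\nabla^2V(x)-\nabla^2V(x')\|\le B+M\|x-x'\|\qquad\text{for all }x,x'.$$

The hypotheses of (1) imply Assumption 2 with $B=0$ and $M=M_F$. Every bounded or uniformly continuous Hessian also satisfies it. We set

$$\Lambda:=B+(M^2d)^{1/3},\qquad\kappa:=1+\tau\Lambda,\qquad\theta(s):=s\big(B+M\sqrt{sd}\big).$$

The proximal point of $w+s\nabla V(w)$ is $w$. Applying $D_s$ to this input therefore reveals the bias of the denoiser there, and we can subtract that bias at another input.

**Proposition 1 (Bias cancellation).** *Let Assumptions 1 and 2 hold, and suppose $\theta(s)\le1/8$. For any $u,w\in\mathbb R^d$, set $q=\operatorname{prox}_{sV}(u)$ and $x=w+D_s(u)-D_s(w+s\nabla V(w))$. Then*

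$$\|x-q\|\le\tfrac17\|w-q\|,\qquad\|x+s\nabla V(x)-u\|\le3\theta(s)\|x-w\|.$$

Both errors are relative, and both bounds hold globally.

### 3.2 Good Conditioning at Every Noise Level

Since $\nabla V$ is unavailable, we apply Proposition 1 to $p_t$, whose score and denoisers are known. The next result allows this.

**Proposition 2.** *Under Assumptions 1 and 2, for every $t>0$, the density $p_t$ satisfies both assumptions with $(B,M)$ replaced by $(5\Lambda,M)$.*

Write $J_t:=f+V_t$. The Corrected Step then approximates an implicit gradient step on $J_t$.

**Proposition 3.** *Let Assumptions 1 and 2 hold, let $\nabla f$ be $L_f$-Lipschitz, and suppose $s(L_f+\Lambda)\le1/48$. For every $t>0$ and $w\in\mathbb R^d$, the point $x^+=T_{t,s}(w)$ satisfies*

$$\|x^+-w+s\nabla J_t(x^+)\|\le\tfrac12\|x^+-w\|.\tag{Test}$$

One further denoiser call checks (Test), so $s$ can be chosen by backtracking.

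### 3.3 Convergence of the Corrected Iterates Towards the Proximal Operator

In the rest of Section 3, $f=\|\cdot-y\|^2/(2\tau)$ and $x_t^\star:=\arg\min J_t$.

**Algorithm 1 (Accelerated Corrected Denoising).** Set $x\leftarrow y$ and $s\leftarrow\tau$. For stages $j=1,2,\dots$:

1. **Restart.** Set $t\leftarrow2^{-j}\tau$, $v\leftarrow x$ and $A\leftarrow0$.
2. **Trials.** While $A<16\tau$:
   - Let $a>0$ solve $a^2=s(A+a)$, and set $w\leftarrow(Ax+av)/(A+a)$.
   - Compute $x^+\leftarrow T_{t,s}(w)$ and $g\leftarrow\nabla J_t(x^+)$.
   - If (Test) holds, set $(x,v,A)\leftarrow(x^+,\,v-ag,\,A+a)$. Otherwise set $s\leftarrow s/2$.
3. **Output.** Set $x^{(j)}\leftarrow x$.

**Theorem 1 (Linear convergence to the proximal operator).** *Under Assumption 1, every stage of Algorithm 1 terminates and $x^{(j)}\to x^\star$. If Assumption 2 also holds, the first $j$ stages use at most $350\,j\sqrt\kappa$ denoiser calls, and*

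$$\|x^{(j)}-x^\star\|\le3\beta_j,\qquad\beta_j:=2^{-j}\Big[\|y-x^\star\|+\tau^2Md\Big]+2^{-j/2}\tau^{3/2}B\sqrt d.$$

The bound in the introduction follows with $B=0$, $j=\lfloor N/(350\sqrt\kappa)\rfloor$ and $x^{(0)}=y$.

**Comparison with MMSE Averaging.** Assume the hypotheses of (1), and let $C$ be the bracket in that bound. Appendix B of [15] shows that $\|x_t^\star-x^\star\|\le Ct/\tau$ for $t\le\tau$. Using this in place of Lemma 3 below gives Theorem 1 with $\beta_j=2^{-j}C$. For $\varepsilon\le C/2$, the guarantees compare as follows.

| | Denoiser calls | Smallest variance queried |
|---|---|---|
| MMSE Averaging | $\tilde O\big((\Vert y-x^\star\Vert+\tau^2M_F\sqrt d)/\varepsilon\big)$ | $\tilde\Theta(\tau\varepsilon/C)$ |
| Algorithm 1 | $O\big((1+\tau^{1/2}M_F^{1/3}d^{1/6})\log(C/\varepsilon)\big)$ | $\Theta(\tau\varepsilon/C)$ |

The gain thus requires no smaller noise levels. Momentum alone does not explain it: the standard bound for accelerated gradient descent on $J_t$ involves $\sqrt{1+\tau/t}$, which is of order $\varepsilon^{-1/2}$.

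**Parameter-free algorithm.** The only inputs are $y$ and $\tau$. Theorem 1 therefore holds simultaneously for all admissible pairs $(B,M)$. We have not optimised the numerical constants.

**Sketch of proof.** Let $b(v)=D_s(v+s\nabla V(v))-v$ be the gap between posterior mean and mode. Integration by parts and a Poincaré inequality show that $b$ and its Jacobian are small *even after multiplication by $I+s\nabla^2V$*. This removes the smoothness constant and leads to Propositions 1–3. Each stage then divides the distance to $x_t^\star$ by four in $O(\sqrt\kappa)$ calls, while $x_t^\star$ approaches $x^\star$ geometrically. Appendix A gives the details.

**Extension beyond log-concavity.** Suppose that Assumption 2 holds and $\nabla^2V\succeq-\gamma I$ for a known $\gamma\in[0,1/\tau)$. The density proportional to $p(x)e^{-\gamma\|x-y\|^2/2}$ is log-concave and has the same $B$ and $M$. Completing the square shows that its denoiser at variance $t$ is

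$$z\mapsto D_{t/(1+\gamma t)}\Big(\frac{z+\gamma ty}{1+\gamma t}\Big).$$

Its proximal point at $y$ with parameter $\tau/(1-\gamma\tau)$ is $x^\star$. Theorem 1 therefore applies with this parameter in place of $\tau$.

**Extension to approximate scores.** Call an oracle *$\xi$-accurate* if its answer to each query $(t,z)$ lies within $t\xi$ of $D_t(z)$. Equivalently, its score error is at most $\xi$.

**Proposition 4.** *Let Assumptions 1 and 2 hold, fix $s=\tau/(48\kappa)$, and use a $\xi$-accurate oracle for all evaluations.*

*(i) Algorithm 1, run with this $s$ and accepting every trial, obeys the call bound of Theorem 1 and satisfies*

$$\|x^{(j)}-x^\star\|\le3\beta_j+100\cdot2^j\tau\xi.$$

*(ii) Fix $t>0$ and $w_0=y$. Obtain $w_{n+1}$ by applying the map*

$$x\mapsto x+D_{t,s}(w_n-s\nabla f(w_n))-D_{t,s}(x+s\nabla V_t(x))$$

*$m=\lceil\log_7(192\kappa)\rceil$ times, starting from $w_n$. Then*

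$$\|w_n-x_t^\star\|\le\Big(1-\frac1{96\kappa}\Big)^n\|y-x_t^\star\|+7\tau\xi.$$

The bound in (i) amplifies score errors, so that version should be stopped at a finite stage. Version (ii) gives up acceleration. For small $t$, it reaches the $O(\tau\xi)$ error level of [15] at a linear rate.

### 3.4 A Matching Lower Bound

**Theorem 2 (Lower bound).** *Let $\tau,M>0$ and $d\ge2N+4$, and suppose $\kappa=1+\tau(M^2d)^{1/3}\ge17$. Set $\xi=2(M/d)^{1/3}$. For every deterministic algorithm making $N$ adaptive queries, at arbitrary points and noise levels, there exist*

- *a prior satisfying Assumptions 1 and 2 with constants $(0,M)$,*
- *a point $y$ with $\|y-x^\star\|\le\kappa/(\tau M)$, and*
- *a $\xi$-accurate oracle,*

*for which the output $\hat x$ satisfies*

$$\|\hat x-x^\star\|\ge\frac2{\tau M}\exp\Big(-\frac{18(N+1)}{\sqrt\kappa}\Big).$$

**Comment on the bound.** Consider this class of problems with target accuracy $\delta/(\tau M)$, where $\delta\le1/\kappa$ and $d\ge4800\kappa^5/\delta^2$. Theorem 2 forces $N+1\ge\frac{\sqrt\kappa}{18}\ln(2/\delta)$. Conversely, $\tau M\beta_j\le2^{-j}\kappa^3$ and $\tau^2M\xi\le2\kappa^2/d$. Proposition 4(i) therefore reaches the target at stage $j=\lceil\log_2(6\kappa^3/\delta)\rceil$. In this regime the optimal number of calls is of order $\sqrt\kappa\log(1/\delta)$.

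**Sketch of proof.** Take $V(x)=\frac12\langle x,Hx\rangle+\frac M6\|x\|^3$, up to a constant. Its denoisers are close to multiples of $(H+\lambda I)^{-1}z$. The posterior spreads over the kernel of $H$, which forces $\lambda\ge(M^2d)^{1/3}/4$ at *every* noise level. The algorithm must then approximate $(H+2I/\tau)^{-1}y$ using rational functions with distant poles. Appendix B bounds how well this can be done.

## 4 From Corrected Steps to MAP Estimation

Proposition 3 holds for any smooth $f$, so (MAP) can be solved without an inner proximal loop.

**Assumption 3.** The function $f$ is convex and $L_f$-smooth with $L_f>0$, and $J$ has a minimiser $x^\star_{\rm MAP}$.

**Algorithm.** Fix $t>0$, and start from $x=v=x_0$, $A=0$ and $s=1/L_f$. Run the trials of Algorithm 1, without restarts, until $n$ have been accepted. Return $\hat x=D_t(x)$.

**Theorem 3 (Convergence towards the MAP value).** *Let Assumptions 1–3 hold, and suppose $t(L_f+\Lambda)\le1$. Set $\zeta=Mdt+B\sqrt{dt}+tL_f\|\nabla f(x^\star_{\rm MAP})\|$. The algorithm uses at most $4n+4\log_2(96(1+\Lambda/L_f))+1$ denoiser calls, and*

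$$J(\hat x)-J(x^\star_{\rm MAP})\le\frac{384(L_f+\Lambda)}{n^2}\Big(\|x_0-x^\star_{\rm MAP}\|+\frac{5n^2\zeta}{L_f}\Big)^2.$$

**Comment on the convergence bound.** The choice $t=n^{-4}/L_f$ is admissible for large $n$ and keeps $n^2\zeta$ bounded. The gap is then $O(1/N^2)$ after $N$ calls. Counted in calls, Theorem 2 of [15] gives $O(N^{-c})$ for each $c<1/2$. That result concerns an average over exact proximal points which the algorithm does not compute, while Theorem 3 concerns the returned point.

**Sketch of proof.** The gradient of $V_t$ is uniformly close to that of the Moreau envelope of $V$. The iterates therefore nearly minimise an objective built from this envelope, and the last denoising step transfers the bound to $J$. See Appendix A.5.

## 5 Conclusion

Using two noise levels separates the step size from the accuracy. This improves the rate of [15] from $\tilde O(1/N)$ to a geometric one, under weaker assumptions and still without dependence on the smoothness of the prior.

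The lower bound does not cover exact oracles, randomised algorithms, or the smaller class defined by a Frobenius bound, and we leave optimality in those settings open. Our results are theoretical. Learned scores can have systematic errors [21], and we have not tested the method with them.

---

**Organisation of the appendix.** Appendix A proves Propositions 1–4 and Theorems 1 and 3. Appendix B proves Theorem 2.

## A Proofs of the Upper Bounds

### A.1 Preliminary results

We use two classical facts.

First, under Assumption 1, $V_t$ is smooth and convex, because convolution preserves log-concavity [2]. Differentiating under the integral gives

$$\nabla D_t(z)=t^{-1}\operatorname{Cov}(X\mid X+\sqrt tZ=z)=I-t\nabla^2V_t(z).$$

Hence

$$0\preceq\nabla D_t\preceq I,\qquad0\preceq\nabla^2V_t\preceq I/t.\tag{2}$$

Second, suppose $X$ has density proportional to $e^{-U}$ with $\nabla^2U\succeq I/s$. The Brascamp–Lieb inequality [2] gives, for locally Lipschitz $h$,

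$$\operatorname{Var}h(X)\le s\,\mathbb E\|\nabla h(X)\|^2.\tag{3}$$

For a fixed $s>0$, write

$$r=\sqrt{sd},\qquad\theta=\theta(s),\qquad\Phi(x)=x+s\nabla V(x),\qquad K(x)=I+s\nabla^2V(x).$$

Then $K\succeq I$, and $\Phi$ is a bijection with nonexpansive inverse $\operatorname{prox}_{sV}$.

**Lemma 1.** *Under Assumptions 1 and 2, for every $q\in\mathbb R^d$ and $z=\Phi(q)$,*

$$\|K(q)(D_s(z)-q)\|\le\theta r,\qquad\|K(q)\nabla D_s(z)K(q)-K(q)\|\le\theta+\theta^2.$$

*Proof.* Let $X$ follow the posterior, whose density is proportional to $e^{-U}$ with $U(x)=V(x)+\|x-z\|^2/(2s)$. Set $\Psi=s\nabla U=\Phi-z$. The density has Gaussian tails, and $\Psi$ and $\nabla\Psi$ grow polynomially. Integration by parts thus gives

$$\mathbb E\Psi(X)=0,\qquad\mathbb E[h(X)\Psi(X)^\top]=s\,\mathbb E\nabla h(X)\tag{4}$$

for every $C^1$ vector field $h$ such that $h$ and $\nabla h$ grow polynomially. Take $h(x)=x-q$ and take traces. Since $\langle x-q,\Psi(x)\rangle\ge\|x-q\|^2$, we recover the standard bound $\mathbb E\|X-q\|^2\le r^2$.

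Write $K=K(q)$ and $\Psi(x)=K(x-q)+R(x)$. Then $R(q)=0$, and $\nabla R(x)=K(x)-K$ is symmetric with norm at most $s(B+M\|x-q\|)$. Consequently,

$$\mathbb E\|R(X)\|\le s(Br+Mr^2/2)\le\theta r,\qquad\big(\mathbb E\|\nabla R(X)\|^2\big)^{1/2}\le\theta.$$

By (4), $K(\mathbb EX-q)=-\mathbb ER(X)$, which proves the first claim.

Applying (4) with $h=\Psi$ and with $h=R$ gives $\operatorname{Cov}(\Psi)=s(K+\mathbb E\nabla R)$ and $\operatorname{Cov}(R,\Psi)=s\,\mathbb E\nabla R$. Therefore

$$K\operatorname{Cov}(X)K=\operatorname{Cov}(\Psi-R)=sK-s\,\mathbb E\nabla R+\operatorname{Cov}(R).$$

Inequality (3), applied to $\langle e,R\rangle$ for unit vectors $e$, gives $\|\operatorname{Cov}(R)\|\le s\theta^2$. Dividing by $s$ proves the second claim. ∎

### A.2 Analysis of the Corrected Step

*Proof of Proposition 1.* Let $b(v)=D_s(\Phi(v))-v$, so that $\nabla b(v)=\nabla D_s(\Phi(v))K(v)-I$. Lemma 1 states that

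$$\|K(v)b(v)\|\le\theta r,\qquad\|K(v)\nabla b(v)\|\le\theta(1+\theta)\le\tfrac17.\tag{5}$$

Since $K\succeq I$, these bounds also hold without the factor $K(v)$.

As $u=\Phi(q)$, we have $x-q=b(q)-b(w)$. With $\ell=\|w-q\|$, this gives $\|x-q\|\le\ell/7$, which is the first claim. It also gives $\|x-q\|\le2\theta r\le r$.

Assumption 2 implies

$$\|K(v)-K(q)\|\le\theta\max\{1,\|v-q\|/r\}.\tag{6}$$

We claim that $\|K(q)(x-q)\|\le\theta(2+\theta)\ell$.

- If $\ell\le r$, then (5) and (6) give $\|K(q)\nabla b(v)\|\le\theta(1+\theta)^2\le\theta(2+\theta)$ for $v\in[w,q]$. Integrating along this segment proves the claim.
- If $\ell>r$, then
$$\|K(q)(x-q)\|\le\|K(q)b(q)\|+\|K(w)b(w)\|+\|K(q)-K(w)\|\,\|b(w)\|\le2\theta r+\theta^2\ell,$$
which also proves it.

Since $\|x-q\|\le r$, applying (6) on $[q,x]$ yields

$$\|\Phi(x)-u\|\le\|K(q)(x-q)\|+\theta\|x-q\|\le\theta\big(2+\tfrac18+\tfrac17\big)\ell.$$

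Finally, $\ell\le\frac76\|x-w\|$ and $\frac76(2+\frac18+\frac17)<3$. ∎

*Proof of Proposition 2.* Only the Hessian bound needs proof. Apply Lemma 1 with $s=t$, and multiply its second inequality by $K(q)^{-1}$ on both sides. Both $\nabla D_t(z)$ and $K(q)^{-1}$ lie between $0$ and $I$, so

$$\|\nabla D_t(z)-K(q)^{-1}\|\le\min\{1,\theta(t)+\theta(t)^2\}\le2\theta(t).$$

For a second point $z'=\Phi(q')$,

$$\|K(q)^{-1}-K(q')^{-1}\|\le\|K(q)-K(q')\|\le t(B+M\|z-z'\|).$$

Using $\nabla^2V_t=(I-\nabla D_t)/t$, we obtain

$$\|\nabla^2V_t(z)-\nabla^2V_t(z')\|\le5B+4M\sqrt{td}+M\|z-z'\|.$$

If $t(M^2d)^{1/3}\le1$, then $M\sqrt{td}\le(M^2d)^{1/3}$ and the claim follows. Otherwise, (2) bounds the left side by $1/t\le\Lambda$. ∎

*Proof of Proposition 3.* Apply Proposition 1 to the prior $p_t$, with $u=w-s\nabla f(w)$. By Proposition 2, the corresponding value of $\theta$ is at most $5s\Lambda+(s\Lambda)^{3/2}\le6s\Lambda\le1/8$. Moreover,

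$$x^+-w+s\nabla J_t(x^+)=\big[x^++s\nabla V_t(x^+)-u\big]+s\big[\nabla f(x^+)-\nabla f(w)\big].\tag{7}$$

The norm of this vector is at most $(18s\Lambda+sL_f)\|x^+-w\|\le\frac38\|x^+-w\|$. ∎

### A.3 Analysis of Algorithm 1

The next lemma is the estimate of [12], with additive errors.

**Lemma 2.** *Let $G$ be convex and differentiable, with a minimiser $x^\circ$. Let $A_0=0$ and $v_0=x_0$. Suppose that, for positive $s_k$ and $a_k$,*

$$A_{k+1}=A_k+a_k=\frac{a_k^2}{s_k},\qquad w_k=\frac{A_kx_k+a_kv_k}{A_{k+1}},\qquad v_{k+1}=v_k-a_kg_k.$$

*Suppose also that $\|g_k-\nabla G(x_{k+1})\|\le\zeta$ and*

$$\|x_{k+1}-w_k+s_k\nabla G(x_{k+1})\|\le\tfrac12\|x_{k+1}-w_k\|+s_k\zeta.$$

*Then $\frac12\sqrt{s_k}\le\sqrt{A_{k+1}}-\sqrt{A_k}\le\sqrt{s_k}$, and for $n\ge1$,*

$$G(x_n)-G(x^\circ)\le\frac{(\|x_0-x^\circ\|+3A_n\zeta)^2}{2A_n}.$$

*Proof.* The first claim follows from $\sqrt{A_{k+1}}-\sqrt{A_k}=\sqrt{s_kA_{k+1}}/(\sqrt{A_{k+1}}+\sqrt{A_k})$.

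Set $E_k=2A_k(G(x_k)-G(x^\circ))+\|v_k-x^\circ\|^2$. Write $\bar g=\nabla G(x_{k+1})$ and $\Delta=x_{k+1}-w_k$. By convexity,

$$A_{k+1}G(x_{k+1})-A_kG(x_k)-a_kG(x^\circ)\le\langle\bar g,\,A_{k+1}\Delta+a_k(v_k-x^\circ)\rangle.$$

Let $\tilde E$ be $E_{k+1}$ with $v_{k+1}$ replaced by $v_k-a_k\bar g$. Expanding the square gives

$$\tilde E-E_k\le2A_{k+1}\langle\bar g,\Delta\rangle+a_k^2\|\bar g\|^2=\frac{A_{k+1}}{s_k}\big(\|\Delta+s_k\bar g\|^2-\|\Delta\|^2\big)\le\tfrac43a_k^2\zeta^2.$$

The last step uses $(\ell/2+c)^2-\ell^2\le\frac43c^2$. Hence $\sqrt{E_{k+1}}\le\sqrt{\tilde E}+a_k\zeta\le\sqrt{E_k}+3a_k\zeta$. Summing over $k$ completes the proof. ∎

**Lemma 3.** *Let Assumptions 1 and 2 hold, and set $\eta(t)=Mdt+B\sqrt{dt}$. For all $t>0$ and $q\in\mathbb R^d$,*

$$\|\nabla V_t(q+t\nabla V(q))-\nabla V(q)\|\le\eta(t).\tag{8}$$

*In the proximal problem, $\|x_t^\star-x^\star\|\le\frac t\tau\|y-x^\star\|+\tau\eta(t)$.*

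*Proof.* With $z=q+t\nabla V(q)$, the vector in (8) equals $(q-D_t(z))/t$. Lemma 1 bounds its norm by $\theta(t)\sqrt{td}/t=\eta(t)$.

Now set

$$g=\nabla V(x^\star)=\frac{y-x^\star}{\tau},\qquad e=\tau\big(g-\nabla V_t(x^\star+tg)\big),\qquad\Delta=x_t^\star-x^\star.$$

Optimality gives $\tau\nabla V_t(x_t^\star)=\tau g-\Delta$. Monotonicity of $\nabla V_t$ between $x_t^\star$ and $x^\star+tg$ then gives $\langle e-\Delta,\Delta-tg\rangle\ge0$. Equivalently, $\|\Delta-\frac12(e+tg)\|\le\frac12\|e-tg\|$. Thus $\|\Delta\|\le\|e\|+t\|g\|$, and $\|e\|\le\tau\eta(t)$ by (8). ∎

*Proof of Theorem 1.* Write $t_j=2^{-j}\tau$ and $e_j=\|x^{(j)}-x^\star\|$, with $x^{(0)}=y$.

**Progress in one stage.** The accepted trials satisfy Lemma 2 with $G=J_{t_j}$ and $\zeta=0$. This function is $1/\tau$-strongly convex. Once $A\ge16\tau$, we therefore have $\|x^{(j)}-x^\star_{t_j}\|\le\frac14\|x^{(j-1)}-x^\star_{t_j}\|$, and so

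$$e_j\le\tfrac14e_{j-1}+\tfrac54\|x^\star_{t_j}-x^\star\|.\tag{9}$$

**Number of calls under Assumption 2.** Here $L_f+\Lambda=\kappa/\tau$. By Proposition 3, a trial can fail only if $s>\tau/(48\kappa)$. Thus $s\ge\tau/(96\kappa)$ throughout, and at most $\log_2(96\kappa)$ trials fail in total.

After $n$ accepted trials in a stage, Lemma 2 gives $A\ge n^2\tau/(384\kappa)$. A stage therefore has at most $\lceil8\sqrt{96\kappa}\rceil\le80\sqrt\kappa$ accepted trials. Each trial costs four calls, so $j$ stages cost at most

$$320j\sqrt\kappa+4\log_2(96\kappa)\le350j\sqrt\kappa.$$

**Error under Assumption 2.** Lemma 3 gives $\|x^\star_{t_j}-x^\star\|\le\beta_j$. We also have $e_0\le\beta_0$ and $\beta_{j-1}\le2\beta_j$. Induction using (9) gives $e_j\le3\beta_j$.

**Convergence under Assumption 1 alone.** By (2), $p_t$ satisfies Assumption 2 with constants $(1/t,0)$. Proposition 1 and (7) show that (Test) holds whenever $s\le t/8$ and $t\le\tau$. Every stage therefore terminates. By (9), it remains to prove that $x^\star_{t_j}\to x^\star$.

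A log-concave density is bounded, and it is continuous off the boundary of its support. Hence $J_{t_j}\to J$ pointwise on a dense set, with the value $+\infty$ allowed. For convex functions this implies epi-convergence, provided the limit is convex, lower semicontinuous and has a domain with nonempty interior [17, Theorem 7.17]. These conditions hold for $J$.

The functions $J_{t_j}$ are also uniformly level-bounded, since $J_t\ge f-\ln\sup p$. For a uniformly level-bounded, epi-convergent sequence of proper lower semicontinuous functions with a proper limit, the minimisers are bounded and their cluster points minimise the limit [17, Theorem 7.33]. The only minimiser of $J$ is $x^\star$. ∎

### A.4 Extension to approximate scores

*Proof of Proposition 4.* The map $D_{t,s}$ is nonexpansive, by (2) applied to $p_t$. Each of the three calls in a corrected step therefore changes the result by at most $s\xi$. The computed point is within $3s\xi$ of the exact one.

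(i) The gradient of $J_t$ is $(1/\tau+1/t)$-Lipschitz. By Proposition 3, the computed point $x^+$ satisfies

$$\|x^+-w+s\nabla J_t(x^+)\|\le\tfrac12\|x^+-w\|+3s\xi\Big(\frac32+\frac s\tau+\frac st\Big).$$

Lemma 2 thus applies at stage $j$ with $\zeta=5\cdot2^j\xi$. At the end of the stage, $16\tau\le A\le25\tau$. The right side of (9) therefore gains at most $3\sqrt{\tau A}\,\zeta\le75\cdot2^j\tau\xi$. Induction proves the error bound, and the call count is as before.

(ii) Let $\alpha=s/\tau$ and $q=\operatorname{prox}_{sV_t}((1-\alpha)w_n+\alpha y)$. The map $w_n\mapsto q$ is a $(1-\alpha)$-contraction with fixed point $x_t^\star$. Applying the first inequality of Proposition 1 to $p_t$, $m$ times, gives

$$\|w_{n+1}-q\|\le7^{-m}\|w_n-q\|+\tfrac72s\xi.$$

Since $7^{-m}\le\alpha/4$ and $\|w_n-q\|\le2\|w_n-x_t^\star\|$,

$$\|w_{n+1}-x_t^\star\|\le(1-\alpha/2)\|w_n-x_t^\star\|+\tfrac72s\xi.$$

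Iterating proves the claim. ∎

### A.5 Analysis of the MAP algorithm

*Proof of Theorem 3.* By Proposition 3, $s$ stays between $1/(96(L_f+\Lambda))$ and $1/L_f$. This gives the call count and, by Lemma 2,

$$\frac{n^2}{384(L_f+\Lambda)}\le A_n\le\frac{n^2}{L_f}.\tag{10}$$

Write $\bar x=x^\star_{\rm MAP}$ and $g=\nabla V(\bar x)=-\nabla f(\bar x)$. Define

$$\mathcal M(z)=\min_x\Big\{V(x)+\frac{\|x-z\|^2}{2t}\Big\},\qquad G(z)=f(z-tg)+\mathcal M(z).$$

We have $\nabla\mathcal M=\nabla V\circ\operatorname{prox}_{tV}$. The convex function $G$ is therefore minimised at $x^\circ=\bar x+tg$, where its value is $J(\bar x)+t\|g\|^2/2$. By (8), $\|\nabla G-\nabla J_t\|\le\zeta$ everywhere. The accepted trials thus satisfy Lemma 2 for $G$.

Let $z=x_n$, $U=V+\|\cdot-z\|^2/(2t)$, $q=\arg\min U$ and $b=\hat x-q$. Use Lemma 1 with $s=t$, noting that $\theta(t)\le t\Lambda\le1$. It gives $\|b\|\le\|K(q)b\|\le t\eta(t)\le\sqrt{td}$. Taylor's formula and (6) then give

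$$U(\hat x)-\mathcal M(z)\le\frac{\langle b,K(q)b\rangle+\theta(t)\|b\|^2}{2t}\le t\zeta^2.$$

For $h\in\{f,V\}$, let $\mathcal B_h(x)=h(x)-h(\bar x)-\langle\nabla h(\bar x),x-\bar x\rangle\ge0$. Set $z'=z-tg$. Expanding the square in $U$ shows that

$$\mathcal B_f(z')+\mathcal B_V(\hat x)+\frac{\|\hat x-z'\|^2}{2t}=f(z')+U(\hat x)-G(x^\circ)\le G(z)-G(x^\circ)+t\zeta^2.$$

The function $\mathcal B_f$ is nonnegative and $L_f$-smooth, so $\|\nabla\mathcal B_f\|^2\le2L_f\mathcal B_f$. It follows that $\mathcal B_f(\hat x)\le2\mathcal B_f(z')+L_f\|\hat x-z'\|^2$. Using $L_f\le1/t$ and Lemma 2, we obtain

$$J(\hat x)-J(\bar x)=\mathcal B_f(\hat x)+\mathcal B_V(\hat x)\le\frac{(\|x_0-x^\circ\|+3A_n\zeta)^2+2tA_n\zeta^2}{A_n}.$$

By (10) and $t\|g\|\le\zeta/L_f$, the numerator is at most $(\|x_0-\bar x\|+5n^2\zeta/L_f)^2$. The lower bound in (10) completes the proof. ∎

## B Proof of the Lower Bound

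Under the hypotheses of Theorem 2, set

$$n=N+1,\qquad\lambda_0=\tfrac14(M^2d)^{1/3},\qquad\mu=2/\tau.$$

Then $\mu/\lambda_0=8/(\kappa-1)\le1/2$. For a matrix $H\succeq0$ of rank $n$, consider the prior defined by

$$V(x)=\tfrac12\langle x,Hx\rangle+\tfrac M6\|x\|^3+\text{constant}.$$

The Hessian of $\|x\|^3/6$ is $1$-Lipschitz [14, Lemma 5] and vanishes at the origin. Assumptions 1 and 2 therefore hold with $B=0$, and $\nabla^2V(x)\preceq H+M\|x\|I$.

For a query $(t,z)$, let $X$ follow the posterior. Our oracle returns

$$\tilde D_t(z)=t^{-1}(H+\lambda I)^{-1}z,\qquad\lambda=\frac1t+\frac M2\mathbb E\|X\|.\tag{11}$$

**Lemma 4.** *Every query has $\lambda\ge\lambda_0$, and the oracle (11) is $\xi$-accurate.*

*Proof.* Let $U=V+\|\cdot-z\|^2/(2t)$, and let $\Pi$ be the orthogonal projector onto $\ker H$. Integration by parts gives

$$\mathbb E\|\Pi\nabla U(X)\|^2=\mathbb E\operatorname{tr}(\Pi\nabla^2U(X))\le d\,(1/t+M\mathbb E\|X\|)\le2d\lambda.$$

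For $\epsilon>0$, the field $\Pi x/\sqrt{\|\Pi x\|^2+\epsilon}$ has norm at most one. Its divergence is at least $(d-n-1)/\sqrt{\|x\|^2+\epsilon}$, and $d-n-1\ge d/2$. Integrate by parts against this field and let $\epsilon\to0$. Together with Jensen's inequality, this gives

$$\frac d{2\,\mathbb E\|X\|}\le\frac d2\,\mathbb E\frac1{\|X\|}\le\mathbb E\|\Pi\nabla U(X)\|\le\sqrt{2d\lambda}.$$

Since $\lambda\ge\frac M2\mathbb E\|X\|$, we conclude that $\lambda^3\ge M^2d/32\ge\lambda_0^3$.

Next, the identity $\mathbb E\nabla U(X)=0$ reads

$$(H+\lambda I)D_t(z)=\frac zt-\frac M2\operatorname{Cov}(\|X\|,X).$$

By (3) and Cauchy–Schwarz, the covariance has norm at most $t$. Hence $\|D_t(z)-\tilde D_t(z)\|\le Mt/(2\lambda_0)=t\xi$. ∎

We now choose the spectrum of $H$. For $0\le j\le n$, let $h_j=\lambda_0j^2/(2n^2)$, and set $\omega=n\sqrt{2\mu/\lambda_0}$. Define weights $c_0=1/W$ and $c_j=2\omega^2/(W(\omega^2+j^2))$ for $j\ge1$, where $W$ makes them sum to one. The partial fraction expansion of $\coth$ gives $W\le\pi\omega\coth(\pi\omega)$.

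**Lemma 5.** *Let $Q(h)=\prod_{i=1}^N(h+\lambda_i)$ with every $\lambda_i\ge\lambda_0$. Let $\rho$ be a rational function such that $\rho Q$ is a polynomial of degree at most $n$ and $\rho(-\mu)=1$. Then*

$$\sum_{j=0}^nc_j|\rho(h_j)|\ge e^{-18n/\sqrt\kappa}.$$

*Proof.* Let $\mathcal L_j$ be the Lagrange polynomials for the nodes $h_j$. Interpolating $\rho Q$ gives

$$1=\sum_{j=0}^n\rho(h_j)\frac{Q(h_j)}{Q(-\mu)}\mathcal L_j(-\mu),\qquad|\mathcal L_j(-\mu)|=\prod_{\substack{0\le i\le n\\i\ne j}}\frac{i^2+\omega^2}{|i^2-j^2|}.\tag{12}$$

The product of the denominators is $(n!)^2$ for $j=0$ and $(n-j)!(n+j)!/2$ otherwise. Therefore

$$|\mathcal L_j(-\mu)|=Wc_j\prod_{i=1}^j\Big(1-\frac j{n+i}\Big)\prod_{i=1}^n\Big(1+\frac{\omega^2}{i^2}\Big)\le c_j\,e^{-j^2/(2n)}\cosh(\pi\omega),$$

where we used $\prod_{i\ge1}(1+\omega^2/i^2)=\sinh(\pi\omega)/(\pi\omega)$. Also,

$$0<\frac{Q(h_j)}{Q(-\mu)}\le\frac{e^{Nh_j/\lambda_0}}{(1-\mu/\lambda_0)^N}\le e^{j^2/(2n)}\,e^{2N\mu/\lambda_0}.$$

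Substituting into (12) gives $\sum_jc_j|\rho(h_j)|\ge e^{-\pi\omega-2N\mu/\lambda_0}$. Finally, since $\kappa\ge17$,

$$\pi\omega+\frac{2N\mu}{\lambda_0}=\frac{4\pi n}{\sqrt{\kappa-1}}+\frac{16N}{\kappa-1}\le\frac{(4\pi+4)n}{\sqrt{\kappa-1}}\le\frac{18n}{\sqrt\kappa}.\qquad∎$$

*Proof of Theorem 2.*

**The instance.** Choose orthonormal vectors $u_0,\dots,u_n$, with span $S$, and set

$$H=\sum_jh_ju_ju_j^\top,\qquad x^\star=\frac2{\tau M}\sum_j\sqrt{c_j}\,u_j,\qquad y=\tau(H+\mu I)x^\star.$$

Since $M\|x^\star\|/2=1/\tau$, we have $y=x^\star+\tau\nabla V(x^\star)$. Thus $x^\star$ is the proximal point of $y$. Moreover,

$$\|y-x^\star\|\le\Big(1+\frac{\tau\lambda_0}{2}\Big)\frac2{\tau M}\le\frac\kappa{\tau M}.$$

**The resisting oracle.** We rotate the instance during the run while keeping $y$ fixed. Let $\lambda_1,\dots,\lambda_i$ be the values of $\lambda$ in (11) for the first $i$ queries. Define

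$$Q_i(h)=\prod_{l=1}^i(h+\lambda_l),\qquad\mathcal K_i=\{P(H)Q_i(H)^{-1}y:\deg P\le i\}\subset S.$$

These spaces are nested and contain $y$. We maintain the following invariant: the first $i$ query points and answers lie in $\mathcal K_i\oplus Z_i$, for a subspace $Z_i\subset S^\perp$ of dimension at most $i$. It holds for $i=0$ with $Z_0=\{0\}$.

Suppose it holds for some $i\le N$. The next point $z$ produced by the algorithm is determined by the previous answers. Let $z'$ be its component orthogonal to $\mathcal K_i\oplus Z_i$. Since $\dim S^\perp=d-N-2>N$, there is $e\in S^\perp\cap Z_i^\perp$ with $\|e\|=\|z'\|$. Choose an orthogonal map $O$ that fixes $\mathcal K_i\oplus Z_i$ pointwise and sends $e$ to $z'$. Replace each $u_j$ by $Ou_j$.

At each earlier query, this rotates the posterior by $O$. The earlier values $\lambda_l$ are therefore unchanged, and so are the earlier answers, the point $y$ and the space $\mathcal K_i$. The subspace $Z_{i+1}=Z_i+\mathbb Rz'$ is orthogonal to the new $S$, and $z\in\mathcal K_i\oplus Z_{i+1}$.

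If $i<N$, then $z$ is a query point. Since $H$ vanishes on $S^\perp$, the answer (11) lies in $\mathcal K_{i+1}\oplus Z_{i+1}$, which preserves the invariant. If $i=N$, then $z$ is the output $\hat x$, and its projection onto $S$ lies in $\mathcal K_N$.

**The error.** For the final instance, write that projection as $P(H)Q_N(H)^{-1}y$ with $\deg P\le N$. The projection of $x^\star-\hat x$ onto $S$ is then $\rho(H)x^\star$, where

$$\rho(h)=1-\tau(h+\mu)P(h)/Q_N(h).$$

By Lemma 4, this function satisfies the hypotheses of Lemma 5. Hence

$$\|\hat x-x^\star\|\ge\frac2{\tau M}\Big(\sum_jc_j\rho(h_j)^2\Big)^{1/2}\ge\frac2{\tau M}\sum_jc_j|\rho(h_j)|\ge\frac2{\tau M}\,e^{-18(N+1)/\sqrt\kappa}.\qquad∎$$
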